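# Strategies that are never disfavoured in subdivided populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a mutant strategy fixes more often than a neutral mutant generally depends on the migration pattern. We ask for which games the outcome is the same in every subdivided population. We consider two strategies, Wright–Fisher reproduction and a single mutant placed uniformly at random. Let $\psi(x)$ be the mutant frequency after selection in a deme where it was $x$. Under soft selection with $\psi$ nondecreasing, the fixation probability is at least its neutral value for all deme numbers, deme sizes and irreducible aperiodic migration matrices if and only if $\psi(y_1)+\dots+\psi(y_k)\ge1$ for all frequencies $y_1,\dots,y_k$ with sum $1$. Selection need not be weak. For a linear game with positive viabilities $\hat a,\hat b,\hat c,\hat d$, the condition becomes $\hat b\ge\hat d$, $\hat a+\hat b\ge\hat c+\hat d$ and $\hat a\hat b\ge\hat c\hat d$. If one of these fails, the fixation probability can be exponentially small even with demes of equal size. Under hard selection, provided that $\hat c\le\max(\hat a,2\hat d)$, the last inequality is replaced by $\hat a\ge\hat d$. Finally, under weak soft selection with demes of a given size $N\ge2$, we determine, up to closure, all the first-order conditions that migration can produce. In particular, the thresholds that take the place of $1/3$ in the one-third law are dense in $[1/N,1/2]$, already on undirected weighted networks.

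**Keywords and phrases**: Fixation probability, Average abundance, Migration matrix, One-third law, Risk dominance, Coupling, Dual feasible function

**Mathematics Subject Classification (2010)**: Primary 91A22; Secondary 92D25, 60J10

## 1 Introduction

Comparison with a neutral mutant is a standard test of the success of a strategy in a finite population. For a linear game in a large well-mixed population under weak selection, the mutant passes the test if it has the higher payoff at frequency $1/3$ (Nowak *et al.*, 2004). This threshold is modified by a highly skewed distribution of family size (Lessard and Ladret, 2007) and by subdivision into islands (Ladret and Lessard, 2007). Building on Nagylaki (1980) and Slatkin (1981), Lessard (2024) used separation of timescales to study games played within demes. The threshold is $1/3$ for large demes under strong migration. With many demes and uniform dispersal, it rises towards $1/2$, which corresponds to risk dominance, as dispersal becomes rare.

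For a given structure of general form, the first-order effect of selection can be calculated from the neutral genealogy (Rousset, 2003; Allen *et al.*, 2017; McAvoy and Allen, 2021). Conditions for abundance can be summarized by structure coefficients (Tarnita *et al.*, 2009; Wu *et al.*, 2013), which Peña *et al.* (2016) used to compare structures. These are expansions for a fixed population as the intensity of selection goes to $0$. At a fixed intensity, computing fixation probabilities is PSPACE-hard in related models on graphs (Ibsen-Jensen *et al.*, 2015).

Some comparisons are known to hold at any intensity. A mutant with a constant advantage fixes at least as often as a neutral one on every connected undirected graph (see Díaz *et al.*, 2014, Corollary 2, which rests on a comparison result of Shakarian and Roos). The same is true in the well-mixed diffusion for a strategy with the highest payoff at all frequencies (Chalub and Souza, 2014). Risk dominance determines abundance in a class of well-mixed processes (Antal *et al.*, 2009).

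In this paper, we fix the game and let the population vary. Which strategies fix at least as often as a neutral mutant in *every* subdivided population? And is the range from $1/3$ to $1/2$ the full range of what migration can do? We have not found either question in the literature. The first has an exact answer at a fixed intensity of selection, under a monotonicity assumption that every linear game satisfies. This answer includes strategies that have the lower payoff over a whole interval of frequencies. The answer to the second question is negative, and the full range can be identified for nonlinear as well as linear payoffs.

The model is described in Section 2. In Section 3, we obtain necessary and sufficient conditions under soft selection. These are reduced to three inequalities for linear games in Section 4, and hard selection is treated in Section 5. In Section 6, we characterize the first-order effects of weak selection for demes of equal size. Section 7 discusses the results and their limits. Two constructions are given in Appendices A and B.

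## 2 Model

We use the life cycle in Lessard (2024), with the same game in all demes but possibly unequal deme sizes. There are $D\ge1$ demes of sizes $N_1,\dots,N_D\ge1$, for a total of $K$ places, each occupied by an individual of type $A$ or $B$. The population state is $\mathbf x=(x_1,\dots,x_D)$, where $x_i$ is the frequency of $A$ in deme $i$.

In a deme where $A$ has frequency $x$, the average payoffs are continuous functions $w_A(x)$ and $w_B(x)$. The viabilities $W_A=1+sw_A$ and $W_B=1+sw_B$ are assumed positive on $[0,1]$. The intensity of selection $s>0$ is otherwise arbitrary. With $R=W_A/W_B$, the frequency of $A$ among the viable offspring is

$$\psi(x)=\frac{xR(x)}{1-x+xR(x)}.\tag{1}$$

The corresponding function for $B$ is $\psi^*(x)=1-\psi(1-x)$. Since $\psi(x)/(1-\psi(x))=xR(x)/(1-x)$, we have, for $0<x<1$,

$$\psi(x)\ge x\iff R(x)\ge1,\qquad \psi(x)+\psi(1-x)\ge1\iff R(x)R(1-x)\ge1,\tag{2}$$

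and likewise with the inequalities reversed. For continuously differentiable payoffs, $\psi$ is increasing when $s$ is small. We will see that it is increasing for every $s$ in a linear game.

Migration is described by a backward matrix $\mathbf M=(m_{ij})$, where $m_{ij}$ is the probability that an offspring in deme $i$ comes from deme $j$. Any irreducible aperiodic stochastic matrix is allowed, which in forward terms permits the loss of offspring during dispersal. Its stationary distribution is $(\pi_1,\dots,\pi_D)$. A *population* means a choice of $D$, the deme sizes and $\mathbf M$.

In the next generation, the places in deme $i$ are of type $A$ with probability $Y_i(\mathbf x)$, independently over all places. Under soft selection, which is assumed except in Section 5,

$$Y_i(\mathbf x)=\sum_{j=1}^D m_{ij}\psi(x_j).\tag{3}$$

If $\mathbf M^\tau$ has positive entries, then any type present has a positive probability of fixing within $\tau$ generations. Hence one of the types eventually fixes.

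Let $\rho_A(u)$ be the fixation probability of a single $A$ in place $u$, and put

$$\rho_A=\frac1K\sum_{u=1}^K\rho_A(u).$$

Define $\rho_B$ in the same way. Under neutrality, $\sum_i\pi_ix_i$ is a martingale, and so $\rho_A=1/K$. With rare symmetric mutation, the average abundance of $A$ tends to $\rho_A/(\rho_A+\rho_B)$ (Fudenberg and Imhof, 2006; Lessard, 2024).

A *partition* is a finite list $\mathbf y=(y_1,\dots,y_k)$ of $k\ge2$ positive numbers with sum $1$. For a continuous function $f$, its Bernstein polynomial

$$f_N(y)=\sum_{n=0}^N\binom Nn y^n(1-y)^{N-n}f(n/N)$$

converges to $f(y)$ as $N\to\infty$. We will also use Hoeffding's (1963) inequality: the average of $n$ independent variables in $[0,1]$ exceeds its mean by $\eta>0$ or more with probability at most $e^{-2n\eta^2}$.

## 3 Arbitrary migration patterns

We start with a standard comparison. Suppose that $Y_i'\le Y_i$ for all $i$, and that the functions in one of the two families are nondecreasing in each coordinate. Using the same uniform random variable for each place in both processes, the set of $A$ individuals under $Y'$ stays within that under $Y$. Therefore fixation is at least as likely under $Y$. Applied to $\psi^*$ and a nondecreasing $\psi$, this gives $\rho_A\ge\rho_B$ in every population whenever

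$$\psi(x)+\psi(1-x)\ge1\quad\text{for all }x\in[0,1].\tag{4}$$

The comparison with neutrality needs another argument, since $\psi(x)-x$ may change sign. Under neutrality, one can give each founder its own colour and observe that exactly one colour fixes (see, e.g., Díaz *et al.*, 2014, Lemma 1). Under selection, we let the colours overlap.

Suppose that every $Y_i$ is nondecreasing and that

$$\sum_{r=1}^kY_i(\mathbf x^r)\ge1\quad\text{for all states with }\mathbf x^1+\dots+\mathbf x^k=(1,\dots,1).\tag{5}$$

We construct $K$ copies of the process together. Let $S_u(\tau)$ be the set of places of type $A$ at time $\tau$ in copy $u$, with $S_u(0)=\{u\}$. Initially these sets cover the population.

Assume that they cover it at time $\tau$, and let $\mathbf x^u$ be the state of copy $u$. We can choose disjoint subsets of the $S_u(\tau)$ that still cover the population. Applying (5) to these subsets and using monotonicity gives $\sum_uY_i(\mathbf x^u)\ge1$ for every $i$.

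For each place in deme $i$, lay half-open arcs of lengths $Y_i(\mathbf x^1),\dots,Y_i(\mathbf x^K)$ end to end around a circle of circumference $1$, as in systematic sampling (Madow, 1949). Draw a uniform point on the circle, independently for each place. Put the place in $S_u(\tau+1)$ if the point lies in arc $u$. Each copy then has the correct transition probabilities. Since the arcs cover the circle, the sets $S_u(\tau+1)$ cover the population.

All $K$ copies are eventually absorbed, and they cannot all be empty. At least one of them therefore ends in fixation of $A$. Taking the expected number of such copies yields

$$K\rho_A=\sum_{u=1}^K\rho_A(u)\ge1.\tag{6}$$

By (3), this argument applies in every population if $\psi$ is nondecreasing and

$$\sum_{r=1}^k\psi(y_r)\ge1\quad\text{for every partition }\mathbf y.\tag{7}$$

Suppose instead that

$$\sum_{r=1}^k\psi(y_r)\le1\quad\text{for every partition }\mathbf y.\tag{8}$$

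As $\psi\ge0$, the same bound holds when the $y_r$ have sum less than $1$. In the above construction, disjoint sets then give disjoint arcs, and so the sets remain disjoint. At most one copy ends in fixation, and $K\rho_A\le1$.

To show that these conditions are necessary, we associate with each partition $\mathbf y$ a population in which $\rho_A$ can be calculated exactly. Fix $N\ge2$ and take a rooted $k$-ary tree of depth $L\ge1$. Each vertex is a deme of size $1$. Each vertex $v$ that is not a leaf also has a companion deme $G_v$ of size $N$. The backward migration probabilities are as follows.

- The deme $G_v$ draws from the $r$-th child of $v$ with probability $y_r$.
- A vertex $v$ that is neither the root nor a leaf draws from $G_v$.
- The leaves draw from the root.
- The root draws from itself and from its companion with probability $1/2$ each.

This matrix is irreducible and aperiodic. Put the vertices of depth $l$ in layer $2l$ and their companions in layer $2l+1$. An ancestral line cycles through the layers $0,\dots,2L$, spending on average two generations at the root and one in every other layer. Hence $\pi_{\mathrm{root}}=1/(L+1)$.

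If the root is the only $A$, then each layer is monomorphic at all later times. Selection has no effect, and the fixation probability is $1/(L+1)$.

Now start with a single mutant in layer $t\ge1$. Its descendants, while there are any, occupy one deme and move one layer towards the root in each generation. At time $t$, either $A$ is lost or the root is the only $A$. A mutant at the $r$-th child of $v$ produces a binomial number of mutants in $G_v$, with parameters $N$ and $y_r$. It thus reaches $v$ two generations later with probability $\psi_N(y_r)$. A single mutant in $G_v$ reaches $v$ with probability $\psi(1/N)$. Both probabilities are halved when $v$ is the root.

Put $\gamma=\sum_r\psi_N(y_r)$. The probabilities of reaching the root have sum $\gamma^l/2$ over the places in layer $2l\ge2$. They have sum $N\psi(1/N)\gamma^l/2$ over the places in layer $2l+1$. Consequently,

$$K\rho_A=\frac{1}{L+1}\left(1+\frac{\gamma+N\psi(1/N)}2\sum_{l=0}^{L-1}\gamma^l\right).\tag{9}$$

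As $L\to\infty$, this tends to $0$ if $\gamma<1$ and to infinity if $\gamma>1$.

If (7) fails for $\mathbf y$, then $\gamma<1$ for large $N$. If (8) fails, then $\gamma>1$ for large $N$. If (4) fails at $x$, take $\mathbf y=(x,1-x)$ and $N$ large, so that $\gamma<1$. The corresponding number for $B$ is $2-\gamma>1$, and hence $\rho_A/\rho_B\to0$. We have proved the following.

**Result 1.** *Assume soft selection at a fixed intensity, with $\psi$ nondecreasing. Let populations range over all deme numbers, deme sizes and irreducible aperiodic backward migration matrices.*

*(a) We have $\rho_A\ge1/K$ in every population if and only if (7) holds. Otherwise, $\inf K\rho_A=0$.*

*(b) We have $\rho_A\le1/K$ in every population if and only if (8) holds. Otherwise, $\sup K\rho_A=\infty$.*

*(c) We have $\rho_A\ge\rho_B$ in every population if and only if (4) holds. Otherwise, $\inf\rho_A/(\rho_A+\rho_B)=0$.*

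We say that $A$ is *never disfavoured* if $\rho_A\ge1/K$ in every population.

## 4 Linear games

Condition (7) simplifies when $R$ is monotone. By (2) and continuity, the uniform partitions with $k\to\infty$ and the partitions with two parts show that it requires

$$R(0)\ge1\qquad\text{and}\qquad R(x)R(1-x)\ge1\quad\text{for all }x\in[0,1].\tag{10}$$

Conversely, assume (10). If $R$ is nondecreasing, then $\psi(x)\ge x$ everywhere and (7) follows. If $R$ is nonincreasing, then $R\ge1$ on $[0,1/2]$. The identity

$$\frac{x}{\psi(x)}=1-(1-x)\left(1-\frac1{R(x)}\right)$$

then shows that $\psi(x)/x$ is nonincreasing and at least $1$ on $(0,1/2]$. This gives (7) when no part exceeds $1/2$. If $y_1>1/2$, it gives

$$\sum_{r\ge2}\psi(y_r)\ge\frac{\psi(1-y_1)}{1-y_1}\sum_{r\ge2}y_r=\psi(1-y_1)\ge1-\psi(y_1).$$

Thus (7) and (10) are equivalent for monotone $R$. Reversing the inequalities and exchanging the two cases shows that (8) is equivalent to (10) with both inequalities reversed.

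Consider now the linear game

$$w_A(x)=ax+b(1-x),\qquad w_B(x)=cx+d(1-x),$$

and write $\hat a=1+sa$, and similarly for $\hat b,\hat c,\hat d$. The ratio $R$ of two positive affine functions is monotone. With $t=x/(1-x)$, the odds after selection are

$$\frac{\psi(x)}{1-\psi(x)}=(\hat at+\hat b)\,\frac{t}{\hat ct+\hat d},$$

so that $\psi$ is increasing. Moreover,

$$W_A(x)W_A(1-x)-W_B(x)W_B(1-x)=\hat a\hat b-\hat c\hat d+\big((\hat a-\hat b)^2-(\hat c-\hat d)^2\big)x(1-x).$$

This is affine in $x(1-x)$, and it suffices to check its sign at $x=1/2$ and at $x=0$. Therefore (10) becomes

$$b\ge d,\qquad a+b\ge c+d,\qquad(1+sa)(1+sb)\ge(1+sc)(1+sd).\tag{11}$$

The trees of Section 3 have demes of two sizes. For linear games, this can be avoided. Appendix A shows that a mainland of many demes together with one island, all of size $N$, makes $\rho_A$ exponentially small in $K$ as soon as there exist $m,z,\gamma\in(0,1)$ with

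$$\psi_N\big((1-m)z+m\big)<z,\qquad\psi_N\big((1-m)y\big)\le\gamma y\quad\text{for }0\le y\le z.\tag{12}$$

Let us check that (12) can be met whenever (11) fails.

If $b<d$, take $N$ large, and if $a+b<c+d$, take $N=2$. In both cases $R(1/N)<1$, so that $\psi_N'(0)=N\psi(1/N)<1$. Choose $z,\gamma\in(0,1)$ with $\psi_N(y)\le\gamma y$ on $[0,z]$. Then (12) holds for small $m>0$.

In the remaining case, $b\ge d$ and $\hat a\hat b<\hat c\hat d$. Then $\lambda=\hat b/\hat d$ satisfies $1\le\lambda<\hat c/\hat a$. Since $R(0)=\lambda$ and $R(1)<1$, we have $R\le\lambda$. Hence $\psi(x)\le\lambda x$ and $\psi_N(y)\le\lambda y$. On the other hand,

$$\psi_N'(1)=N\big(1-\psi(1-1/N)\big)\longrightarrow\hat c/\hat a.$$

For large $N$ we can therefore choose $m\in(0,1)$ with $(1-m)\lambda<1<(1-m)\psi_N'(1)$. Then (12) holds with $\gamma=(1-m)\lambda$ and $z$ close to $1$.

**Result 2.** *Consider a linear game with positive viabilities under soft selection.*

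*(a) If (11) holds, then $\rho_A\ge1/K$ in every population.*

*(b) If (11) fails, there are $N\ge2$, $\kappa>0$ and arbitrarily large populations with all demes of size $N$ in which $\rho_A\le e^{-\kappa K}$.*

*(c) Allowing all deme sizes, $\rho_A\ge\rho_B$ in every population if and only if the last two inequalities in (11) hold. Also, $\rho_A\le1/K$ in every population if and only if all three hold in the reverse direction.*

For example, take $(a,b,c,d)=(0,5,2,2)$. Strategy $A$ has the lower payoff whenever $x>3/5$. It is nevertheless never disfavoured for $s\le1/4$, while it can be exponentially suppressed for every $s>1/4$.

Condition (10) also settles some multi-player games. In the volunteer's dilemma (Diekmann, 1985) with $n\ge2$ players, cost $1$ and benefit $v>1$, the payoffs are $w_A(x)=v-1$ and $w_B(x)=v(1-(1-x)^{n-1})$. Here $R$ is decreasing and $R(0)>1$. Since $W_B$ is positive and concave, $x/W_B(x)$ is increasing, and so is $\psi$. Concavity also gives $W_B(x)W_B(1-x)\le W_B(1/2)^2$, so that (10) reduces to $R(1/2)\ge1$. We conclude that, at any intensity of selection, volunteering is never disfavoured if and only if

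$$v\ge2^{n-1}.\tag{13}$$

## 5 Hard selection

Under hard selection, each deme contributes in proportion to its mean viability. Then $Y_i=U/(U+V)$, where

$$U=\sum_jm_{ij}x_jW_A(x_j),\qquad V=\sum_jm_{ij}(1-x_j)W_B(x_j).$$

For a linear game, fix $i$ and put $p=\sum_jm_{ij}x_j$ and $h=\sum_jm_{ij}x_j(1-x_j)$. We have $0\le h\le p(1-p)$ and

$$U=\hat a(p-h)+\hat bh,\qquad V=\hat ch+\hat d(1-p-h).$$

Assume that $\hat c\le\max(\hat a,2\hat d)$, which holds in particular for small $s$, and that

$$b\ge d,\qquad a+b\ge c+d,\qquad a\ge d.\tag{14}$$

If $\hat c\le\hat a$, then $(1-p)U-pV\ge(\hat a-\hat d)(p(1-p)-h)\ge0$. Hence $Y_i\ge p$, and comparison with the neutral process gives $\rho_A\ge1/K$.

Otherwise, put $\alpha=\hat a-\hat d\ge0$ and $\beta=\hat c-\hat a>0$. By (14), $\hat b\ge\hat d+\beta$. Let $Y_i'\le Y_i$ be obtained by lowering $\hat b$ to $\hat d+\beta$. Since $\hat d+\beta\le\hat c\le2\hat d\le2\hat a$, the modified function $xW_A(x)$ is nondecreasing and $(1-x)W_B(x)$ is nonincreasing. Thus $Y_i'$ is nondecreasing, and by Section 3 it suffices to verify (5) for $Y_i'$. Substitution gives

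$$Y_i'(\mathbf x)-p=\frac{\alpha\big(p(1-p)-h\big)+\beta h(1-2p)}{\hat d+\alpha p+2\beta h}\ge\frac{\beta h(1-2p)}{\hat d+\alpha p+2\beta h}.\tag{15}$$

Take states $\mathbf x^1,\dots,\mathbf x^k$ as in (5), with corresponding values $p_r$ and $h_r$, so that $\sum_rp_r=1$. If all $p_r\le1/2$, then (5) follows from (15). Suppose that $p_1>1/2$, and put $t_r=\sum_jm_{ij}x_j^1x_j^r$ for $r\ge2$. Then

$$t_r\le h_r,\qquad\sum_{r\ge2}t_r=h_1,\qquad1-2p_r\ge2p_1-1>0.$$

For $p<1/2$, the last expression in (15) increases with $h$. For $r\ge2$, we thus have

$$Y_i'(\mathbf x^r)-p_r\ge\frac{\beta t_r(2p_1-1)}{\hat d+\alpha p_r+2\beta t_r}\ge\frac{\beta t_r(2p_1-1)}{\hat d+\alpha p_1+2\beta h_1}.$$

By (15), the sum of the right-hand sides over $r\ge2$ is at least $p_1-Y_i'(\mathbf x^1)$. This proves (5), and hence $\rho_A\ge1/K$.

Each inequality in (14) is necessary. Suppose that a population has two places, and that in a polymorphic state each becomes $A$ with probability $y<1/2$. Then $\rho_A=y^2/(y^2+(1-y)^2)<1/2$. If $a<d$, this applies to two demes of size $1$ with all $m_{ij}=1/2$. If $a+b<c+d$, it applies to one deme of size $2$.

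If $b<d$, take one deme of large size $N$, where hard and soft selection coincide. Choose $z,\gamma\in(0,1)$ with $\psi(x)\le\gamma x$ on $[0,z]$. The expected number of mutants at time $\tau$, on the event that their frequency has never exceeded $z$, is at most $\gamma^\tau$. Summing Hoeffding's bound over the possible times of first passage above $z$ gives

$$\rho_A\le\frac{e^{-2N(1-\gamma)^2z^2}}{1-\gamma}<\frac1N$$

for large $N$.

**Result 3.** *Consider a linear game with positive viabilities satisfying $\hat c\le\max(\hat a,2\hat d)$, under hard selection. Then $\rho_A\ge1/K$ in every population if and only if (14) holds. The same is true if only populations with equal deme sizes are considered.*

## 6 Weak-selection limit

We return to soft selection, with all demes of size $N\ge2$, and let $s\to0$ in a fixed population. Put $g=w_A-w_B$ and $f(x)=x(1-x)g(x)$, so that $\psi(x)=x+sf(x)+O(s^2)$.

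As in Rousset (2003) and Lessard and Ladret (2007), we sum the expected changes in the weighted frequency $\sum_j\pi_jx_j$. With $\mathbb E_u$ denoting expectation for a single mutant in place $u$, this gives

$$K\rho_A=1+\sum_{u=1}^K\sum_{\tau\ge0}\sum_{j=1}^D\pi_j\,\mathbb E_u\big(\psi(x_j(\tau))-x_j(\tau)\big).$$

The expected numbers of visits to the transient states are smooth in $s$. Therefore

$$K\rho_A=1+s\sum_{n=1}^{N-1}f(n/N)\sum_{j=1}^D\pi_j\ell_j(n)+O(s^2).\tag{16}$$

Here $\ell_j(n)$ is the sum over $\tau\ge0$ of the neutral expected number of individuals $\tau$ generations back who have exactly $n$ descendants among the current residents of deme $j$.

Let $\mu_{\mathbf M}$ be the probability distribution on $\{1/N,\dots,(N-1)/N\}$ whose mass at $n/N$ is proportional to $n(N-n)\sum_j\pi_j\ell_j(n)$. For every game, the first-order term in (16) is a positive multiple of $\int g\,d\mu_{\mathbf M}$. We wish to know which distributions can occur.

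For a partition $\mathbf y$, define

$$\xi_{\mathbf y}(n)=\sum_{r=1}^k\binom Nn y_r^n(1-y_r)^{N-n},\qquad n=1,\dots,N-1.$$

This is the expected number of blocks of size $n$ when $N$ individuals receive independent labels with law $\mathbf y$, as in Kingman's (1978) paintbox. Let $\mu_{\mathbf y}$ have masses proportional to $n(N-n)\xi_{\mathbf y}(n)$. Equivalently, choose $r$ with probability proportional to $y_r(1-y_r)$, and then a binomial variable $J$ with parameters $N-2$ and $y_r$. The law of $(1+J)/N$ is $\mu_{\mathbf y}$.

Let $\mathcal C$ be the closed convex cone generated by the vectors $\xi_{\mathbf y}$. In the term $\tau\ge1$ of $\ell_j$, condition on the ancestry of the parental generation. The $N$ residents of deme $j$ then choose their ancestors independently from a common distribution $\mathbf y$. The conditional expectation is $\xi_{\mathbf y}$, or $0$ if only one ancestor is possible. The term $\tau=0$ is $(N,0,\dots,0)$, which is the limit of $\xi_{\mathbf y}$ over uniform partitions as $k\to\infty$. Hence $\sum_j\pi_j\ell_j\in\mathcal C$.

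Conversely, Appendix B shows that every finite positive combination of the $\xi_{\mathbf y}$ is a limit of positive multiples of vectors $\sum_j\pi_j\ell_j$. The matrices used there are reversible, that is, they describe random walks on undirected weighted networks. Multiplying by $n(N-n)$ and normalizing, we obtain the following.

**Result 4.** *Assume soft selection and demes of equal size $N\ge2$. As $D$ and $\mathbf M$ vary, the closure of the set of distributions $\mu_{\mathbf M}$ is the closed convex hull of the distributions $\mu_{\mathbf y}$. The closure is the same if $\mathbf M$ is required to be reversible. In particular, the first-order effect of selection on $\rho_A$ is nonnegative for all $D$ and $\mathbf M$ if and only if $\sum_rf_N(y_r)\ge0$ for every partition.*

For a linear game, $\int g\,d\mu_{\mathbf M}=g(\theta_{\mathbf M})$, where $\theta_{\mathbf M}$ is the mean of $\mu_{\mathbf M}$. This is the number that replaces $1/3$. The mean of $\mu_{\mathbf y}$ is

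$$\frac{1+(N-2)t_{\mathbf y}}N,\qquad\text{where}\quad t_{\mathbf y}=\frac{\sum_ry_r^2(1-y_r)}{\sum_ry_r(1-y_r)}.$$

We have $0<t_{\mathbf y}\le1/2$, because $\sum_ry_r(1-y_r)(1-2y_r)$ is the probability that three independent labels are distinct. The uniform partition into $k$ parts gives $t_{\mathbf y}=1/k$. We conclude that *the thresholds $\theta_{\mathbf M}$ lie in $[1/N,1/2]$ and are dense in this interval, even for reversible migration.*

Results 1 and 4 together give a statement that is uniform in the population. Suppose that the payoffs are continuously differentiable, and define

$$\omega(g)=\inf_{\mathbf y}\frac{\sum_ry_r(1-y_r)g(y_r)}{\sum_ry_r(1-y_r)}.\tag{17}$$

For small $s$, Eq. (1) gives $|\psi(x)-x-sf(x)|\le Cs^2x(1-x)$, with $C$ depending only on the payoffs. If $\omega(g)>0$, there is thus an $s_0>0$ such that $\psi$ is increasing and (7) holds for $s<s_0$. Strategy $A$ is then never disfavoured, with the same $s_0$ for all populations. If $\omega(g)<0$, then $\sum_rf_N(y_r)<0$ for some partition and all large $N$. For each such $N$, there is an undirected network of demes of size $N$ in which $\rho_A<1/K$ for all small $s$.

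Partitions with more than two parts are needed already for three-player games, in which $g$ can be any quadratic. Take

$$g(x)=(x-t)^2-\eta,\qquad0<t<1,\quad\eta>0.$$

If $t=1/k$, the uniform partition into $k$ parts gives $\omega(g)<0$. Any other given partition yields a positive ratio in (17) when $\eta$ is small. Since $k$ is arbitrary, no finite list of partitions suffices.

If $1/t$ is not an integer, on the other hand, then $\omega(g)>0$ for small $\eta$. Otherwise, the ratio in (17) with $\eta=0$ would tend to $0$ along some sequence of partitions. Fix $\delta\in(0,t)$. Eventually some part is within $\delta$ of $t$, so that every other part is at most $1-t+\delta$. A part $y$ at distance at least $\delta$ from $t$ then contributes at least $y(t-\delta)\delta^2$ to the numerator. As the denominator is at most $1$, the total mass of these parts tends to $0$. Counting the remaining parts, we find an integer in $[1/(t+\delta),1/(t-\delta)]$, which is impossible for small $\delta$.

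## 7 Discussion

Condition (7) says that, however a deme is shared among several lineages, their frequencies after selection add up to at least $1$ when each is treated in turn as the only carrier of $A$. It requires $A$ to do at least as well as $B$ at each of the frequencies $1/2,1/3,1/4,\dots$ Risk dominance and the one-third law are the first two of these tests. At another frequency, such as $2/5$, a small disadvantage can be compensated, as the last example shows. The opposite condition (8) says that $\psi$ is a dual feasible function, a notion used for lower bounds in bin packing (Fekete and Schepers, 2001).

For linear games, the three inequalities in (11) have simple meanings. The first says that $A$ does not decline when rare, and the second is risk dominance in the weak sense. The third says that the growth factor $\hat b/\hat d$ of a rare $A$ is at least the growth factor $\hat c/\hat a$ of a rare $B$. To first order in $s$, it coincides with the second, which is why weak-selection calculations do not reveal it. Under hard selection, within the range of Result 3, it is replaced by payoff dominance, because monomorphic demes then compete with one another.

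The thresholds obtained from separation of timescales in Lessard (2024) reach the upper end of the possible range, but not the lower end. In a coordination game, however small the unstable equilibrium frequency $x^*$ of $A$, Result 4 gives for each $N>1/x^*$ an undirected network on which weak selection acts against its fixation. The gap can be much larger for multi-player games. In the volunteer's dilemma, the weak-selection condition in a large well-mixed population is $\int_0^1(1-x)g(x)\,dx>0$, that is, $v>(n+1)/2$. The benefit needed in (13) grows exponentially with $n$.

The couplings of Section 3 treat each replaced individual separately. They therefore apply to Moran updating as well, and to deme-dependent games provided that each deme satisfies the stated assumptions. Our necessity proofs are for Wright–Fisher updating. At a fixed intensity of selection, we have not characterized the strategies that are never disfavoured when $\psi$ is not monotone, when a nonlinear game is restricted to equal deme sizes, or when migration is required to be conservative.

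## Appendix A: Fixation probability with a mainland and one island

Assume that $\psi$ is nondecreasing and that (12) holds. Consider demes $0,1,\dots,D$ of size $N$, where deme $0$ is the island, with

$$m_{0j}=\frac1D,\qquad m_{i0}=m,\qquad m_{ij}=\frac{1-m}D\qquad(1\le i,j\le D).$$

Put $Z=D^{-1}\sum_{j=1}^D\psi(x_j)$. Then $Y_0=Z$. Given the present state, the next value of $Z$ is an average of $D$ independent variables in $[0,1]$ with mean $\psi_N((1-m)Z+m\psi(x_0))$.

Let $\eta=z-\psi_N((1-m)z+m)>0$. Since $\psi_N$ is nondecreasing, the probability of passing in one generation from $Z\le z$ to $Z>z$ is at most $e^{-2D\eta^2}$. Let $\sigma$ be the first time that $Z>z$, and let $\zeta$ be the minimum of $\sigma$ and the time of loss of $A$. For $D\ge1/z$, a single mutant gives $Z(0)\le z$, and fixation requires $\sigma<\infty$. Hence

$$\rho_A(u)\le e^{-2D\eta^2}\sum_{\tau\ge0}\mathbb P_u(\zeta>\tau)=e^{-2D\eta^2}\,\mathbb E_u(\zeta).\tag{18}$$

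It remains to bound $\mathbb E_u(\zeta)$ by a polynomial in $D$. Let $T$ be the least positive integer with $\gamma^{T-1}\le\psi(1/N)/(2D)$, so that $T=O(\log D)$. Start from any state with $Z\le z$. Generate the process from independent uniform variables, a place in deme $i$ becoming $A$ when its variable is below $Y_i$. Let $E$ be the event that all the island variables in generations $1,\dots,T$ exceed $z$. It has probability $(1-z)^{NT}$ and is independent of the mainland variables.

On $E$, the island contains no $A$ at times $1\le\tau\le\min(T,\sigma)$. The second inequality in (12) therefore gives, for $1\le\tau<T$,

$$\mathbb E\big(Z(\tau+1)\mathbf 1_{\{\sigma>\tau+1\}}\mid E\big)\le\gamma\,\mathbb E\big(Z(\tau)\mathbf 1_{\{\sigma>\tau\}}\mid E\big).$$

A positive value of $Z$ is at least $\psi(1/N)/D$. By Markov's inequality,

$$\mathbb P\big(Z(T)>0,\ \sigma>T\mid E\big)\le\frac12.$$

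On the event $E\cap\{Z(T)=0,\ \sigma>T\}$, type $A$ is lost. Thus $\mathbb P(\zeta\le T)\ge(1-z)^{NT}/2$ from every state with $Z\le z$. The Markov property yields $\mathbb E_u(\zeta)\le2T(1-z)^{-NT}$, which is bounded by a polynomial in $D$. As $K=N(D+1)$, Eq. (18) gives $\rho_A\le e^{-\kappa K}$ for some $\kappa>0$ and all large $D$.

## Appendix B: Genealogical process on a network with several timescales

Fix $N\ge2$, partitions $\mathbf y^1,\dots,\mathbf y^H$ and numbers $\lambda_1,\dots,\lambda_H>0$. Append zeros so that the partitions have a common length $k$. We approximate the direction of the vector $\sum_h\lambda_h\xi_{\mathbf y^h}$.

Fix an integer $L\ge1$, let $q$ be a large integer, and put $\varepsilon=q^{-L-3}$. All demes have size $N$. There is a hub, and there are $k$ paths made of demes $(r,l)$ for $1\le r\le k$ and $1\le l\le L$. We write $(r,L+1)$ for the hub. There are also clusters $C_1,\dots,C_H$ of $1/\varepsilon$ demes each. An ancestral line moves with the following probabilities.

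| From | To | Probability |
|---|---|---|
| $(r,l)$, for $l\le L$ | $(r,l+1)$ | $\varepsilon$ |
| $(r,l+1)$, for $l\le L$ | $(r,l)$ | $\varepsilon/q$ |
| $(r,1)$ | each deme of $C_h$ | $\lambda_hy_r^h\varepsilon^2/q$ |
| a deme of $C_h$ | $(r,1)$ | $q\varepsilon y_r^h$ |
| a deme of $C_h$ | each deme of $C_h$ | $(1-q\varepsilon)\varepsilon$ |

In the hub and the path demes, the remaining probability is that of staying. For large $q$, the matrix is irreducible and aperiodic. It satisfies detailed balance for the weights $\varpi_j$ equal to $q^{l-L-1}$ at $(r,l)$ and to $\lambda_hq\varepsilon^2$ at each deme of $C_h$. Thus it is reversible, and $\pi_j$ is proportional to $\varpi_j$. By symmetry, $\ell_j$ has a common value $\ell^h$ on $C_h$, and

$$\frac1q\sum_j\varpi_j\ell_j=\sum_{h=1}^H\lambda_h\,\varepsilon\ell^h+\frac1q\sum_{j\text{ in hub or paths}}\varpi_j\ell_j.\tag{19}$$

We let $q\to\infty$ with $L$ fixed. Call the moves in the second and third rows of the table reverse moves. For fixed $t$, the probability that any of $N$ lines makes a reverse move within $t/\varepsilon$ generations is $O(1/q)$.

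We first bound the time to the common ancestor of at most $N$ lines in arbitrary positions. In units of $1/\varepsilon$ generations, the time for a line to leave a cluster tends to $0$. Its successive holding times in path demes tend to independent exponential variables of mean $1$. We can therefore choose $t_0$ so that, for all large $q$ and all initial positions, all the lines are in the hub throughout the interval from $t_0/(2\varepsilon)$ to $t_0/\varepsilon$ with probability at least $3/4$. Two lines that stay in the same deme coalesce with probability $1/N$ per generation. Hence, for large $q$, the common ancestor is reached within $t_0/\varepsilon$ generations with probability at least $1/2$. By the Markov property,

$$\mathbb P(\text{more than one ancestor after }\tau\text{ generations})\le2^{-\lfloor\tau\varepsilon/t_0\rfloor}.\tag{20}$$

Suppose that all $N$ lines start in the hub or in one path deme. Until one of them leaves, they all coalesce in the next generation with probability at least $(1-O(\varepsilon))N^{1-N}$, while a departure has probability $O(\varepsilon)$. The expected time until one of these events is $O(1)$, and a departure comes first with probability $O(\varepsilon)$. After a departure, the remaining expected time is $O(1/\varepsilon)$ by (20). Therefore $\ell_j=O(1)$ for these demes, and the last term in (19) tends to $0$.

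Now start with the $N$ residents of a deme in $C_h$, and put $\tau_0=\lceil1/(\varepsilon\sqrt q)\rceil$. Each of the following events has probability tending to $1$.

- All lines leave the cluster within $\tau_0$ generations, since $q\varepsilon\tau_0\to\infty$.
- No two lines coalesce in the cluster during that time, since this has probability $O(\varepsilon\tau_0)$.
- No line leaves a path deme before generation $2\tau_0$, since $\varepsilon\tau_0\to0$.
- Lines that enter the same path coalesce by generation $2\tau_0$, since $\tau_0\to\infty$.

In the limit, the sample is thus divided instantaneously into blocks by independent labels with law $\mathbf y^h$. The ancestor of block $r$ then travels along path $r$, where it meets no other line. In units of $1/\varepsilon$ generations, it reaches the hub at time $\Gamma_r$, where the $\Gamma_r$ are independent sums of $L$ independent exponential variables of mean $1$. There it coalesces instantaneously with any line already present.

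Let $\Xi^h_n(t)$ be the number of blocks of size $n$ once all the blocks with $\Gamma_r\le t$ have been merged. For each $t>0$, the number of ancestors $\lfloor t/\varepsilon\rfloor$ generations back with $n$ sampled descendants converges in law to $\Xi_n^h(t)$. For $1\le n\le N-1$, this number is at most $N$ and vanishes once the common ancestor is reached. By (20) and dominated convergence,

$$\lim_{q\to\infty}\varepsilon\ell^h(n)=\int_0^\infty\mathbb E\big(\Xi_n^h(t)\big)\,dt.$$

The variable $\Xi_n^h(t)$ keeps its initial value for $t<\min_r\Gamma_r$ and vanishes for $t\ge\max_r\Gamma_r$. Its initial value has mean $\xi_{\mathbf y^h}(n)$ and is independent of the $\Gamma_r$. Since $\mathbb E|\Gamma_r-L|\le\sqrt L$, the integral equals $L\xi_{\mathbf y^h}(n)+O(\sqrt L)$. Returning to (19), we conclude that

$$\lim_{L\to\infty}\lim_{q\to\infty}\frac1{Lq}\sum_j\varpi_j\ell_j=\sum_{h=1}^H\lambda_h\xi_{\mathbf y^h},$$

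which completes the proof of Result 4.
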